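\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\D}{\mathsf{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{A Tight Lower Bound for Computing the Conditional Sandwiched R\'enyi Entropy by Deterministic First-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional sandwiched R\'enyi entropy and the sandwiched R\'enyi information are defined by minimizing a quantum R\'enyi divergence over density matrices. You, Cheng, and Li computed them by mirror descent with the Polyak step size, for which they proved an asymptotic guarantee. We study how fast any deterministic method based on function values and gradients can be. Fix an order $\alpha>1/2$, $\alpha\neq1$, and let
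\[
q=\left(\frac{\sqrt{2\alpha-1}-1}{\sqrt{2\alpha-1}+1}\right)^{2}.
\]
We prove that after $T$ queries, every such method has error $\Omega(q^{2T}/T)$ on some state of local dimensions $O(T^2)$. Conversely, if the eigenvalues of both marginals are at least $\lambda$, a heavy-ball method has error at most $(T+1)^2q^{2T}$ after $T+O(\log(1/\lambda))$ queries. For small $\varepsilon$ and $\lambda\le\log^{-3}(1/\varepsilon)$, the number of queries needed for accuracy $\varepsilon$ on such states is therefore $\log(1/\varepsilon)/(2\log(1/q))+O(\log(1/\lambda))$. At order $1/2$, the error is $\Omega(T^{-3})$ in the worst case. The hidden constants depend only on $\alpha$.
\end{abstract}

\section{Introduction}

The conditional sandwiched R\'enyi entropy and the sandwiched R\'enyi information appear in the exponents of quantum cryptographic and hypothesis testing problems \cite{Tom16,HT16}. Each is, up to sign, the optimal value of a convex problem over density matrices, and no general closed form is known. You, Cheng, and Li \cite{YCL21} observed that the objective functions violate the usual Lipschitz and smoothness conditions. They proposed entropic mirror descent with a Polyak step size and proved that the best function value approaches the optimum up to a prescribed tolerance. Their theorem gives no rate.

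It is natural to ask how much can be gained from another step size, another mirror map, or a different first-order method altogether. If the system over which one optimizes is classical, a single gradient determines the answer (Remark~\ref{rem:classical}). Any obstruction must therefore come from noncommutativity.

We answer the question for deterministic methods and states with well-conditioned marginals. For $\alpha>1/2$, $\alpha\ne1$, define
\begin{equation}\label{eq:q}
\kappa:=\frac{\alpha^2}{2\alpha-1},\qquad
q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\left(\frac{\sqrt{2\alpha-1}-1}{\sqrt{2\alpha-1}+1}\right)^{2}.
\end{equation}
Our two results hold for both quantities.
\begin{itemize}
\item \emph{Lower bound} (Theorem~\ref{thm:lower}). For every deterministic method making $T$ queries, there are two states that it cannot distinguish and whose optimal values differ by $\Omega(q^{2T}/T)$. The states have local dimensions $O(T^2)$, and the condition numbers of their marginals are bounded in terms of $\alpha$. At $\alpha=1/2$ the difference is $\Omega(T^{-3})$, which excludes a linear rate that is uniform in the dimension.
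\item \emph{Matching method} (Theorem~\ref{thm:upper}). Let $\alpha>1/2$ and suppose that both marginals have eigenvalues at least $\lambda$. After a warm start of $O(\log(1/\lambda))$ queries, $t$ further queries give error at most $(t+1)^2q^{2t}$. The joint state may be singular.
\end{itemize}
On such states, with $\lambda$ small enough to include the hard instances, the optimal error reduction per query is thus $q^2$ (Corollary~\ref{cor:main}). At $\alpha=10$, the order used for these quantities in the experiments of \cite{YCL21}, we have $q^2\approx0.154$. For large $\alpha$, the leading term of the query complexity is about $\sqrt{\alpha/32}\,\log(1/\varepsilon)$.

Textbook lower bounds do not transfer to this setting. They hide a hard function by an arbitrary rotation of its domain, and a rotated function is in general not the R\'enyi divergence of any state. We use only the freedom to choose subspaces of the Hilbert space. The adversary builds a chain of subspaces, one per query, such that all past queries have the same average on every subspace not yet revealed. A splitting lemma shows that this can be done exactly, in polynomial dimension, whatever the queries are.

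\section{Related Work}

For the two quantities considered here, entropic mirror descent converges asymptotically with Armijo line search \cite{LC19} and with the Polyak-type step sizes of \cite{YCL21,YL22}. At order $1/2$, Brahmachari, Rubboli, and Tomamichel \cite{BRT24} proved that a fixed-point iteration converges linearly for full-rank joint states. Their rate depends on the dimension and on the condition number of the joint state, so it is consistent with our lower bound. He, Saunderson, and Fawzi \cite{HSF25} constructed self-concordant barriers for $\alpha\in[1/2,2]$. The resulting interior-point methods use more than first-order information.

Linear rates are known for several classical and Petz-type problems \cite{TWCL24,CTL25,Bur25,CL26}. These works analyze particular iterations. We know of no earlier lower bound for the sandwiched quantities that covers all deterministic first-order methods.

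Resisting oracles and chain-shaped hard functions go back to Nemirovski and Yudin \cite{NY83}; see also \cite{Nes04}. The factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is the classical optimal factor for quadratics of condition number $\kappa$, and Polyak's heavy-ball method attains it \cite{Pol64}. Aguirre and Ostrovskii \cite{AO26} recently proved an $\Omega(1/T)$ lower bound over the class of functions that are smooth relative to the von Neumann entropy. Our objective functions need not lie in that class \cite{YCL21}, and our hard functions have to be R\'enyi divergences. Our splitting lemma is a statement about joint $k$-numerical ranges, for which see \cite{CLP21}. We give a direct proof of it.

\section{Problem Formulation}

Throughout, $\alpha\in[1/2,\infty)\setminus\{1\}$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. Set
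\[
s:=\frac{1-\alpha}{\alpha},\qquad p:=\frac1s .
\]
For $\alpha>1/2$, set also $\beta:=1/(1-s)=\alpha/(2\alpha-1)$ and $\theta:=\kappa-1$. Then $|s|<1$ and
\begin{equation}\label{eq:ids}
s\beta=\beta-1=\frac1{p-1},\qquad \frac{\alpha-1}{p-1}=-\theta,\qquad q+\frac1q=2+\frac4\theta .
\end{equation}

\subsection{The Two Quantities}

Let $\rho_{AB}$ be a state on $\mathcal H_A\otimes\mathcal H_B$, of dimensions $d_A$ and $d_B$, with full-rank marginals. Let $\tau_A$ be either $I_A$ or $\rho_A$. For a full-rank state $\sigma$ on $\mathcal H_B$, define
\[
f(\sigma):=\frac1{\alpha-1}\log\Tr\Big[\big((\tau_A\otimes\sigma)^{s/2}\rho_{AB}(\tau_A\otimes\sigma)^{s/2}\big)^\alpha\Big],
\qquad f^\star:=\inf_\sigma f(\sigma).
\]
If $\tau_A=I_A$, then $-f^\star$ is the conditional sandwiched R\'enyi entropy. If $\tau_A=\rho_A$, then $f^\star$ is the sandwiched R\'enyi information. All results below hold for either choice. We write $\cS(\lambda)$ for the set of states, of any dimensions, with $\rho_A\ge\lambda I$ and $\rho_B\ge\lambda I$. Such states have $d_A,d_B\le1/\lambda$.

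Let $W:=(\tau_A^{s/2}\otimes I)\rho_{AB}(\tau_A^{s/2}\otimes I)$. For $X>0$ on $\mathcal H_B$, let
\[
\Phi(X):=W^{1/2}(I\otimes X)W^{1/2},
\]
regarded as an operator on the support of $W$. The map $\Phi$ is completely positive, and both $\Phi$ and its adjoint $\Phi^*$ preserve positive definiteness. Define
\[
Q(X):=\Tr\Phi(X)^\alpha,\quad N(X):=\frac{\nabla Q(X)}\alpha=\Phi^*\big(\Phi(X)^{\alpha-1}\big),\quad G(X):=\frac{N(X)}{Q(X)}.
\]
Then
\[
f(\sigma)=\frac{\log Q(\sigma^s)}{\alpha-1},\qquad \Tr[XG(X)]=1 .
\]

\subsection{First-Order Methods}

A \emph{query} is a full-rank state $\sigma$, and its \emph{answer} is the pair $(f(\sigma),\nabla f(\sigma))$. A \emph{deterministic first-order method} knows $\alpha$, $\lambda$, and the dimensions. It chooses each query as an arbitrary function of the previous answers. Finally it outputs either a number $\hat f$, with error $|\hat f-f^\star|$, or a full-rank state $\hat\sigma$, with error $f(\hat\sigma)-f^\star$. A function evaluation in a line search counts as a query.

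Write $\D(Y^a)$ for the Fr\'echet derivative of the $a$th power at $Y$. The chain rule gives $\nabla f(\sigma)=-s^{-1}\D(\sigma^s)[G(\sigma^s)]$, and $\D(\sigma^s)$ is invertible. Since $Q$ and $N$ are homogeneous, a query is equivalent to evaluating $(Q(X),N(X))$ at one matrix $X>0$. We use this form from now on. It makes no difference if the gradient is given only along traceless directions, because $\Tr[\sigma\nabla f(\sigma)]=-1$.

\section{Preliminaries}

\subsection{Matrix Inequalities}

We use the following standard facts; see \cite{Bha97,Tom16} for background. All matrices in this list are positive definite.
\begin{enumerate}
\item[(F1)] \emph{Data processing} \cite{FL13}. The quantity $(\alpha-1)^{-1}\Tr(B^{s/2}AB^{s/2})^\alpha$ does not increase when a quantum channel is applied to both $A$ and $B$.
\item[(F2)] \emph{H\"older and reverse H\"older.} If $\alpha>1/2$ and $\sigma$ is a state, then $s^{-1}\log\Tr[\sigma^sA]\le(\beta-1)^{-1}\log\Tr A^\beta$.
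\item[(F3)] \emph{Araki--Lieb--Thirring.} $\Tr(BAB)^r\ge\Tr[A^rB^{2r}]$ for $0<r\le1$.
\item[(F4)] \emph{Golden--Thompson.} $\Tr\exp(\log A+\log B)\le\Tr[AB]$.
\item[(F5)] \emph{Operator Jensen.} $\log\Theta(A)\ge\Theta(\log A)$ for every unital completely positive map $\Theta$.
\item[(F6)] \emph{Hiai--Petz} \cite{HP93}. $\Tr[A\log(A^{r/2}BA^{r/2})]\ge\Tr[A(r\log A+\log B)]$ for $r>0$.
\item[(F7)] For states $\omega$ and $\sigma$, the function $z\mapsto\log\Tr[\omega^z\sigma^{1-z}]$ is convex on $\mathbb R$ and vanishes at $0$ and $1$.
\end{enumerate}

\subsection{Optimality Condition}

The next lemma contains the known fixed-point characterization of the minimizer \cite{HT16}. We prove it in the form we need.

\begin{lemma}\label{lem:opt}
For full-rank states $\sigma$ and $\sigma'$,
\begin{equation}\label{eq:cert}
f(\sigma')\ge f(\sigma)-\frac1s\log\Tr\big[(\sigma')^sG(\sigma^s)\big].
\end{equation}
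If $X>0$ and $N(X)$ is a multiple of $X^{p-1}$, then $X^p/\Tr X^p$ minimizes $f$. If $\alpha>1/2$, then $f$ has a full-rank minimizer $\sigma_\star$, and $G(\sigma_\star^s)=\sigma_\star^{1-s}$.
\end{lemma}

\begin{proof}
The function $g:=Q^{1/\alpha}$ is homogeneous of degree one. It is convex if $\alpha>1$ and concave if $\alpha<1$. Its tangent at $X$ is $X'\mapsto g(X)\Tr[X'G(X)]$. Since $f(\sigma)=-s^{-1}\log g(\sigma^s)$, the tangent inequality gives \eqref{eq:cert} in both cases.

If $N(X)\propto X^{p-1}$ and $\sigma=X^p/\Tr X^p$, then $G(\sigma^s)=\sigma^{1-s}$. The last term of \eqref{eq:cert} is then nonnegative by (F2) when $\alpha>1/2$, and zero when $\alpha=1/2$.

For $\alpha>1$, the function $f$ tends to infinity at singular states, so it has a full-rank minimizer. For $1/2<\alpha<1$, let $X\ge0$ maximize $g$ subject to $\Tr X^p=1$. Suppose the projection $\Pi$ onto its kernel is nonzero. Then $g(X+t\Pi)\ge g(X)+tg(\Pi)$ with $g(\Pi)>0$, while $\Tr(X+t\Pi)^p=1+O(t^p)$ with $p>1$. This contradicts maximality. In both cases, the Lagrange condition and $\Tr[XG(X)]=1$ give the last claim.
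\end{proof}

\begin{remark}\label{rem:classical}
Suppose $B$ is classical in some unknown orthonormal basis. Then $N(X)=X^{\alpha-1}N(I)$ for $X$ diagonal in that basis. By Lemma~\ref{lem:opt}, the state proportional to $N(I)^{1/\alpha}$ is optimal, so one query suffices.
\end{remark}

\section{A Lower Bound for Deterministic First-Order Methods}

\subsection{Hard Instances}\label{sec:hard}

Fix $T\ge1$, and let $m:=T+2$ and $d_B:=m^2$. An instance is specified by the following data:
\begin{itemize}
\item a weight $w\in[1/4,1]$;
\item mutually orthogonal rank-$m$ projections $P_0,\dots,P_{T+1}$, which sum to $I$;
\item a rank-$m$ projection $E\le P_T+P_{T+1}$.
\end{itemize}
Let $E':=P_T+P_{T+1}-E$. For a projection $P$, write $\av XP:=\Tr[PX]/\Tr P$, and let $u_j:=\av X{P_j}$. Define
\begin{equation}\label{eq:QE}
Q_E(X):=wu_0^\alpha+\sum_{j=0}^{T-1}\Big(\frac{u_j+u_{j+1}}2\Big)^\alpha+\frac12\Big(\av XE^\alpha+\av X{E'}^\alpha+u_{T+1}^\alpha\Big).
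\end{equation}
For $E=P_T$, the last layer is disconnected from the rest of the chain. Other choices of $E$ connect it.

\begin{lemma}\label{lem:realize}
For either choice of $\tau_A$, there is a state in $\cS(c/T^2)$ with $d_A=2d_B$ whose function $Q$ is a positive multiple of $Q_E$. The multiple depends only on $\alpha$, $T$, $w$, and the choice of $\tau_A$. The marginals of the state have condition numbers at most $C$.
\end{lemma}

\begin{proof}
We have $Q_E(X)=\sum_i(\Tr[M_iX])^\alpha$ with $M_i=a_i\Pi_i/m$. Here the $\Pi_i$ are the projections
\[
P_0,\qquad P_j+P_{j+1}\ \ (0\le j<T),\qquad E,\qquad E',\qquad P_{T+1},
\]
and the $a_i$ are $w^{1/\alpha}$, $1/2$, and $2^{-1/\alpha}$ for the last three. Thus $a_i\in[1/16,1]$ and $\sum_i\Pi_i=2I$.

Choose an orthonormal basis $\{b_{ik}\}_k$ of the range of each $\Pi_i$. Let $\mathcal H_A$ have the orthonormal basis $\{|i,k\rangle\}$, so that $d_A=2d_B$. For $\gamma>0$, put
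\[
\psi_i^{(\gamma)}:=(a_i/m)^{\gamma/2}\sum_k|i,k\rangle\otimes b_{ik},\qquad
W_\gamma:=\sum_i|\psi_i^{(\gamma)}\rangle\langle\psi_i^{(\gamma)}| .
\]
Since $\langle\psi_i^{(1)}|I\otimes X|\psi_j^{(1)}\rangle=\delta_{ij}\Tr[M_iX]$, the choice $W=W_1$ gives $Q=Q_E$.

For $\tau_A=I_A$, take $\rho_{AB}=W_1/\Tr W_1$. For $\tau_A=\rho_A$, take $\rho_{AB}=W_\alpha/\Tr W_\alpha$. In the second case, $\rho_A$ is diagonal with entries $(a_i/m)^\alpha/\Tr W_\alpha$, and $\alpha(1+s)=1$ gives $W=W_1/(\Tr W_\alpha)^{1/\alpha}$. The traces of $W_1$ and $W_\alpha$ depend on the projections only through their ranks. Finally, the marginals of $W_\gamma$ are $\operatorname{diag}((a_i/m)^\gamma)$ and $\sum_i(a_i/m)^\gamma\Pi_i$. Both have condition number at most $16^\gamma$.
\end{proof}

Let $N_E:=\nabla Q_E/\alpha$. Put $y_j:=(u_j+u_{j+1})/2$ for $j<T$, and $y_T:=u_T$. For $E=P_T$, differentiating \eqref{eq:QE} gives
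\begin{equation}\label{eq:NE}
mN_E(X)=\sum_{j=0}^{T+1}g_jP_j,\qquad
g_j=\begin{cases}
wu_0^{\alpha-1}+\tfrac12y_0^{\alpha-1}, & j=0,\\
\tfrac12\big(y_{j-1}^{\alpha-1}+y_j^{\alpha-1}\big), & 1\le j\le T,\\
u_{T+1}^{\alpha-1}, & j=T+1.
\end{cases}
\end{equation}
For any other $E$, the pairs $(Q_E,N_E)$ and $(Q_{P_T},N_{P_T})$ agree at every $X$ with $\av XE=u_T=u_{T+1}$.

\subsection{Analysis}

We need two lemmas. The first lets the adversary split off a subspace that looks average to all past queries.

\begin{lemma}[Splitting]\label{lem:split}
Let $V$ be a projection whose rank is a multiple of $m$ and at least $2m$. Let $A_1,\dots,A_k$ be Hermitian, with $k<2m$. Then there is a rank-$m$ projection $P\le V$ with $\av{A_i}P=\av{A_i}V$ for all $i$.
\end{lemma}

\begin{proof}
By compressing to the range of $V$ and subtracting multiples of the identity, we may assume $V=I$ and $\Tr A_i=0$. Let $v(P):=(\Tr[PA_i])_{i\le k}$, and let $P$ minimize $|v(P)|^2$ over rank-$m$ projections. Suppose $v:=v(P)\ne0$, and put $A:=\sum_iv_iA_i$. Then $\Tr A=0$ and $\Tr[PA]=|v|^2>0$.

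For skew-Hermitian $\Omega$, let $P_t:=e^{t\Omega}Pe^{-t\Omega}$. The first-order condition at $t=0$ is $\Tr(\Omega[P,A])=0$ for all $\Omega$, so $P$ and $A$ commute. Take a common eigenbasis $\{e_i\}$, with $Ae_i=\ell_ie_i$. Divide the basis vectors in $\ker P$ into groups of size $m$. The eigenvalues of some group have a negative sum, whereas those in the range of $P$ have a positive sum. Hence every perfect matching between the basis vectors in the range of $P$ and that group contains a pair $(a,b)$ with $\ell_a>\ell_b$. There are $m$ disjoint perfect matchings, so we obtain $m$ distinct such pairs.

Consider $\Omega=\sum_{(a,b)}(z_{ab}e_be_a^\dagger-\bar z_{ab}e_ae_b^\dagger)$, summed over these pairs. These matrices form a real space of dimension $2m>k$. Hence $\frac{d}{dt}v(P_t)$ vanishes at $t=0$ for some nonzero such $\Omega$. For this $\Omega$,
\[
\frac{d^2}{dt^2}|v(P_t)|^2\Big|_{t=0}=2\Tr\big([\Omega,[\Omega,P]]A\big)=4\sum_{(a,b)}|z_{ab}|^2(\ell_b-\ell_a)<0 .
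\]
This contradicts the minimality of $P$.
\end{proof}

The second lemma solves the disconnected instance. We prescribe a small deviation at the far end of the chain, run the optimality conditions backwards, and choose $w$ last.

\begin{lemma}\label{lem:chain}
There is a constant $c_0\in(0,1)$, depending only on $\alpha$, with the following property. Let $\zeta:=c_0q^T$ if $\alpha>1/2$, and $\zeta:=c_0/T$ if $\alpha=1/2$. Then there are $w\in[1/4,1]$ and $x_0,\dots,x_{T+1}\in[1/2,2]$, with $x_T=1+\zeta$ and $x_{T+1}=1$, such that the coefficients in \eqref{eq:NE} at $u=x$ satisfy $g_j=x_j^{p-1}$ for all $j$.
\end{lemma}

\begin{proof}
The equation for $j=T+1$ holds. Starting from $x_T=y_T=1+\zeta$, define for $j=T,\dots,1$
\begin{equation}\label{eq:rec}
y_{j-1}:=\big(2x_j^{p-1}-y_j^{\alpha-1}\big)^{1/(\alpha-1)},\qquad x_{j-1}:=2y_{j-1}-x_j .
\end{equation}
This enforces the equations for $1\le j\le T$. The choice $w:=x_0^{p-\alpha}-\frac12(y_0/x_0)^{\alpha-1}$ enforces the equation for $j=0$. It remains to show that all $x_j$ and $y_j$ lie within $Cc_0$ of $1$, uniformly in $T$. Then \eqref{eq:rec} is well defined and $w$ is close to $1/2$.

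Let $\alpha>1/2$, and put $z_j:=(x_j-1,y_j-1)$. The recursion reads $z_{j-1}=\Xi(z_j)$, where $\Xi$ is smooth near $0$ and $\Xi(0)=0$. By \eqref{eq:ids},
\[
\D\Xi(0)=\begin{pmatrix}-1-4/\theta&-2\\-2/\theta&-1\end{pmatrix}.
\]
This matrix has determinant $1$ and trace $-(q+1/q)$, so its eigenvalues are $-q$ and $-1/q$. In the maximum norm with respect to its eigenbasis, we have $|\Xi(z)|\le q^{-1}|z|(1+C_1|z|)$ near $0$, for some $C_1=C_1(\alpha)$. Let $\delta:=q^{-T}|z_T|$, which is a constant multiple of $c_0$. Choose $c_0$ so small that this estimate holds for $|z|\le2\delta$ and that $\exp(2C_1\delta/(1-q))\le2$. Downward induction on $j$ gives
\[
|z_j|\le\delta q^j\prod_{i=j+1}^T(1+2C_1\delta q^i)\le2\delta q^j .
\]

Let $\alpha=1/2$. Then $p=1$, and \eqref{eq:rec} gives $y_{j-1}^{-1/2}-1=-(y_j^{-1/2}-1)$. For small $c_0$ this implies $|y_j-1|\le2\zeta$ for all $j$. Hence $|x_j-1|\le(4T+1)\zeta\le5c_0$.
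\end{proof}

\begin{theorem}\label{thm:lower}
Let $\alpha\in[1/2,\infty)\setminus\{1\}$ and $T\ge1$. Consider any deterministic first-order method that makes at most $T$ queries. There are two states in $\cS(c/T^2)$, with $d_B=(T+2)^2$ and $d_A=2d_B$, on which the method receives the same answers and whose optimal values satisfy
\[
f_0^\star-f_1^\star\ge\Delta_T:=
\begin{cases}
c\,q^{2T}/T, & \alpha>1/2,\\
c/T^3, & \alpha=1/2.
\end{cases}
\]
Consequently, a method that makes $T$ queries and outputs a number has error at least $\Delta_T/2$ on one of them. The same holds, with error $\Delta_T$, for a method that makes $T-1$ queries and outputs a state.
\end{theorem}

\begin{remark}
We do not assume that the queries commute, or that they lie in a span or an algebra generated by the gradients. The theorem covers mirror descent with any mirror map and any step size rule computed from the answers, as well as momentum and quasi-Newton methods.
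\end{remark}

\begin{proof}
Take $w$, $\zeta$, and $x$ from Lemma~\ref{lem:chain}. The multiple in Lemma~\ref{lem:realize} is then fixed before the first query, so it suffices to supply values of $(Q_E,N_E)$. We may assume that the method makes exactly $T$ queries $X_1,\dots,X_T$.

\emph{The adversary.} When $X_t$ arrives, $P_0,\dots,P_{t-2}$ have been chosen. Let $V_t:=I-\sum_{j\le t-2}P_j$, which has rank $(T+3-t)m$. By Lemma~\ref{lem:split}, choose a rank-$m$ projection $P_{t-1}\le V_t$ with
\[
\av{X_i}{P_{t-1}}=\av{X_i}{V_t}\qquad\text{for all }i\le t .
\]
Then also $\av{X_i}{V_{t+1}}=\av{X_i}{V_t}$ for all $i\le t$. Let $\bar u_t:=\av{X_t}{V_t}$. Answer the query by \eqref{eq:QE} and \eqref{eq:NE}, with the true values of $u_0,\dots,u_{t-2}$ and with all other averages set to $\bar u_t$. Then $g_j=\bar u_t^{\alpha-1}$ for all $j\ge t$, so the gradient answer is
\[
\frac1m\Big(\sum_{j<t}g_jP_j+\bar u_t^{\alpha-1}V_{t+1}\Big).
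\]
It involves only projections that have already been chosen.

After the last query, $V_{T+1}$ has rank $2m$. Apply Lemma~\ref{lem:split} to $X_1,\dots,X_T$ to choose $P_T\le V_{T+1}$, and let $P_{T+1}:=V_{T+1}-P_T$. Apply it again, to $X_1,\dots,X_T,P_T$, to choose $E_1\le V_{T+1}$. Let $E_0:=P_T$. By construction,
\[
\av{X_t}{P_j}=\av{X_t}{E_0}=\av{X_t}{E_1}=\bar u_t\quad\text{for all }j\ge t-1,\qquad \Tr[E_1P_T]=\frac m2 .
\]
Thus every answer is correct for both $Q_{E_0}$ and $Q_{E_1}$. Let $f_0$ and $f_1$ be the objective functions of the corresponding states.

\emph{The optimal values.} Let $X_\circ:=\sum_jx_jP_j$ and $\sigma_\circ:=X_\circ^p/\Tr X_\circ^p$. Lemma~\ref{lem:chain} gives $mN_{E_0}(X_\circ)=X_\circ^{p-1}$. By Lemma~\ref{lem:opt}, $\sigma_\circ$ minimizes $f_0$. Therefore
\[
f_0^\star-f_1^\star\ge f_0(\sigma_\circ)-f_1(\sigma_\circ)=\frac1{\alpha-1}\log\frac{Q_{E_0}(X_\circ)}{Q_{E_1}(X_\circ)} .
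\]
Since $\Tr[E_1P_T]=m/2$, we have $\av{X_\circ}{E_1}=\av{X_\circ}{E_1'}=1+\zeta/2$. Hence
\[
\frac{Q_{E_0}(X_\circ)-Q_{E_1}(X_\circ)}{\alpha-1}
=\frac{\frac12(1+\zeta)^\alpha+\frac12-(1+\zeta/2)^\alpha}{\alpha-1}\ge c\zeta^2,
\]
because $u\mapsto u^\alpha/(\alpha-1)$ is strongly convex on $[1,2]$. Both $Q_{E_0}(X_\circ)$ and $Q_{E_1}(X_\circ)$ are at most $CT$. The mean value theorem gives $f_0^\star-f_1^\star\ge c\zeta^2/T$, as claimed.

The statement about numerical outputs follows at once. If the method outputs a state $\hat\sigma$ after $T-1$ queries, treat $\hat\sigma$ as query number $T$. Then $f_1(\hat\sigma)=f_0(\hat\sigma)\ge f_0^\star\ge f_1^\star+\Delta_T$.
\end{proof}

\section{A Matching Method and Its Convergence}

In this section, $\alpha>1/2$ and $\rho_{AB}\in\cS(\lambda)$ with $\lambda\le1/2$.

\subsection{Proposed Method}

The method has two phases and uses one query per iteration.
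\begin{itemize}
\item \emph{Warm start.} Let $\sigma_0:=I/d_B$. For $k=0,\dots,k_0-1$, put $X=\sigma_k^s$ and $\omega=X^{1/2}G(X)X^{1/2}$, and define the state $\sigma_{k+1}$ by
\begin{equation}\label{eq:warm}
\sigma_{k+1}\propto
\begin{cases}
X^{-1/2}\omega^{1/\alpha}X^{-1/2}, & \alpha>1,\\
\exp(\log X+\log G(X)), & \alpha<1.
\end{cases}
\end{equation}
\item \emph{Heavy ball.} Let $X_{-1}=X_0:=\sigma_{k_0}^s$. For $t\ge0$, set
\begin{equation}\label{eq:hb}
X_{t+1}:=X_t+(1-q)^2\big(F(X_t)-X_t\big)+q^2(X_t-X_{t-1}),
\end{equation}
where
\[
F(X):=\frac{G(X)^{\beta-1}}{(\Tr G(X)^\beta)^s}.
\]
The output after $t$ steps is $\hat\sigma_t:=X_t^p/\Tr X_t^p$.
\end{itemize}

The first rule in \eqref{eq:warm} is the order-$\alpha$ version of the iteration of \cite{BRT24}, whose authors also point to extensions of this kind. The second is a variant of the matrix multiplicative gradient method \cite{LCL21,Zha22}. The map $F$ is a matrix analogue of Boyd's power method \cite{Boy74}, and \eqref{eq:hb} adds Polyak's momentum \cite{Pol64} to it.

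\subsection{Convergence Analysis}

Let $X_\star:=\sigma_\star^s$. Multiplying $W$ by a positive number changes neither the iterates nor $f-f^\star$, so we may assume $Q(X_\star)=1$. Then $N(X_\star)=X_\star^{p-1}$ and $F(X_\star)=X_\star$. The main step is to show that the derivative of $F$ at $X_\star$ has spectrum in $[-\theta,0]$ for every state. We derive this from data processing.

\begin{lemma}\label{lem:major}
Let $X>0$, $\omega:=X^{1/2}G(X)X^{1/2}$, and $R:=X^{-1/2}\omega^{1/\alpha}X^{-1/2}$. For all $X'>0$,
\[
\frac1{\alpha-1}\cdot\frac{Q(X')}{Q(X)}\le\frac1{\alpha-1}\Tr\big(R^{1/2}X'R^{1/2}\big)^\alpha,
\]
with equality at $X'=X$.
\end{lemma}

\begin{proof}
Let $Y:=\Phi(X)$ and $\xi:=Y^\alpha/Q(X)$. The map
\[
\Psi(Z):=Y^{-1/2}\Phi(X^{1/2}ZX^{1/2})Y^{-1/2}
\]
is unital and completely positive, and $\Tr[\xi\Psi(Z)]=\Tr[\omega Z]$. Hence $A\mapsto\xi^{1/2}\Psi(\omega^{-1/2}A\omega^{-1/2})\xi^{1/2}$ is a channel that sends $\omega$ to $\xi$. Apply (F1) to the pair $(\omega^{1/2}Z\omega^{1/2},\omega)$ with $Z=X^{-1/2}X'X^{-1/2}$. This gives
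\[
\frac{\Tr\big(\xi^{1/(2\alpha)}\Psi(Z)\xi^{1/(2\alpha)}\big)^\alpha}{\alpha-1}
\le\frac{\Tr\big(\omega^{1/(2\alpha)}Z\omega^{1/(2\alpha)}\big)^\alpha}{\alpha-1}.
\]
The left trace equals $Q(X')/Q(X)$. The matrix in the right trace has the same spectrum as $R^{1/2}X'R^{1/2}$. At $X'=X$, both traces equal $1$.
\end{proof}

For $Y>0$ with eigenvalues $\ell_i$, Hermitian $H$, and $a\neq1$, define the positive definite quadratic form
\[
b_a(Y;H):=\frac{\Tr\big[H\,\D(Y^{a-1})[H]\big]}{a-1}
=\sum_{i,j}\frac{\ell_i^{a-1}-\ell_j^{a-1}}{(a-1)(\ell_i-\ell_j)}\,|H_{ij}|^2 .
\]
The entries $H_{ij}$ are taken in an eigenbasis of $Y$, and the quotient is read as a limit if $\ell_i=\ell_j$. The Hessian of $\Tr Y^a$ is $a(a-1)b_a$. Let $\|H\|_\star^2:=b_p(X_\star;H)$, and let $\langle\cdot,\cdot\rangle_\star$ be the associated inner product.

\begin{lemma}\label{lem:spec}
The operator $L:=-\D F(X_\star)$ is self-adjoint for $\langle\cdot,\cdot\rangle_\star$, and its spectrum lies in $[0,\theta]$.
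\end{lemma}

\begin{proof}
Let $F_0(X):=N(X)^{\beta-1}$ and $L_0:=-\D F_0(X_\star)$. The powers $\beta-1$ and $p-1$ are inverse to each other, so
\[
\langle H',L_0H\rangle_\star=-\frac{\Tr\big[H'\,\D N(X_\star)[H]\big]}{p-1}.
\]
This expression is symmetric in $H$ and $H'$. By \eqref{eq:ids},
\[
\langle H,L_0H\rangle_\star=\theta\,b_\alpha(\Phi(X_\star);\Phi(H))\ge0 .
\]

At $X=X_\star$, Lemma~\ref{lem:major} has $\omega=R=\sigma_\star$. Its two sides agree at $X_\star$, so their Hessians there are ordered:
\[
b_\alpha(\Phi(X_\star);\Phi(H))\le b_\alpha\big(\sigma_\star^{1+s};\sigma_\star^{1/2}H\sigma_\star^{1/2}\big).
\]
We compare the right side with $b_p(X_\star;H)$, entry by entry, in an eigenbasis of $\sigma_\star$. Write the $i$th and $j$th eigenvalues of $\sigma_\star$ as $\nu e^{z}$ and $\nu e^{-z}$, and let $h(z):=\sinh(z)/z$. The coefficients of $|H_{ij}|^2$ in the two forms are, respectively,
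\[
\nu^{1-2s}\frac{h(sz)}{h((1+s)z)}\qquad\text{and}\qquad\nu^{1-2s}\frac{h((1-s)z)}{h(sz)} .
\]
The function $\log h$ is even and convex, since $(\log h)''=z^{-2}-\sinh^{-2}z\ge0$. The point $sz$ is the midpoint of $(s+1)z$ and $(s-1)z$. Hence $h(sz)^2\le h((1+s)z)\,h((1-s)z)$, so the first coefficient is at most the second. This proves $0\le L_0\le\theta$.

Finally, $F=F_0/(\Tr F_0^p)^s$. At $X_\star$, the normalization $X\mapsto X/(\Tr X^p)^s$ has derivative
\[
H\mapsto H-X_\star\Tr[X_\star^{p-1}H]=H-X_\star\langle X_\star,H\rangle_\star .
\]
As $\|X_\star\|_\star=1$, this is the orthogonal projection onto the complement of $X_\star$. By homogeneity, $X_\star$ is an eigenvector of $L_0$. Therefore $L$ equals $L_0$ on that complement and vanishes on $X_\star$.
\end{proof}

The next two lemmas show that a short warm start reaches the region where this linearization is accurate. They are proved in Appendices~\ref{app:warm} and~\ref{app:local}.

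\begin{lemma}\label{lem:warm}
The iterates \eqref{eq:warm} satisfy $f(\sigma_k)-f^\star\le|s|^k\log d_B$.
\end{lemma}

\begin{lemma}\label{lem:local}
There is a constant $C$ such that the following hold with $\Gamma:=\lambda^{-C}$.
\begin{enumerate}
\item[(i)] If $X$ is Hermitian and $\|X-X_\star\|_\star\le1/\Gamma$, then $X>0$ and
\begin{align*}
\|F(X)-X_\star+L(X-X_\star)\|_\star&\le\Gamma\|X-X_\star\|_\star^2,\\
f(X^p/\Tr X^p)-f^\star&\le\Gamma\|X-X_\star\|_\star^2 .
\end{align*}
\item[(ii)] If $f(\sigma)-f^\star\le\Gamma^{-2}$, then $\|\sigma^s-X_\star\|_\star^2\le\Gamma\,(f(\sigma)-f^\star)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\alpha\in(1/2,\infty)\setminus\{1\}$ and $\lambda\le1/2$. Run the proposed method with $k_0=\lceil C\log(1/\lambda)\rceil$, where $C$ is a sufficiently large constant depending only on $\alpha$. For every state in $\cS(\lambda)$, all $X_t$ are positive definite and
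\[
f(\hat\sigma_t)-f^\star\le(t+1)^2q^{2t}\qquad\text{for all }t\ge0 .
\]
Computing $\hat\sigma_t$ takes $k_0+t$ queries.
\end{theorem}

\begin{proof}
Let $e_t:=X_t-X_\star$ and $c_1:=\big(9\sum_{j\ge0}(j+1)^2q^{j-1}\big)^{-1}$. Since $d_B\le1/\lambda$, Lemma~\ref{lem:warm} shows that the stated $k_0$ achieves $f(\sigma_{k_0})-f^\star\le c_1^2\Gamma^{-3}$. Lemma~\ref{lem:local}(ii) then gives $\|e_0\|_\star\le c_1/\Gamma$. We prove by induction that
\begin{equation}\label{eq:ind}
\|e_t\|_\star\le3(t+1)q^t\|e_0\|_\star .
\end{equation}
By the choice of $c_1$, this bound implies $\|e_t\|_\star\le1/\Gamma$, so Lemma~\ref{lem:local}(i) applies to $X_t$.

Suppose \eqref{eq:ind} holds for all indices $j<t$. For these indices, \eqref{eq:hb} reads
\[
e_{j+1}=2qKe_j-q^2e_{j-1}+r_j,\qquad\|r_j\|_\star\le\Gamma\|e_j\|_\star^2,
\]
where $2qK:=(1+q^2)I-(1-q)^2(I+L)$. We have $1+\theta=(1+q)^2/(1-q)^2$. By Lemma~\ref{lem:spec}, $K$ is therefore self-adjoint with spectrum in $[-1,1]$. Let $U_n$ be the Chebyshev polynomials of the second kind, so that $U_n(K)$ has norm at most $n+1$. Solving the recursion with $e_{-1}=e_0$ gives
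\[
q^{-t}e_t=\big(U_t(K)-qU_{t-1}(K)\big)e_0+\sum_{j=0}^{t-1}q^{-j-1}U_{t-1-j}(K)r_j .
\]
Hence
\[
q^{-t}\|e_t\|_\star\le(t+1)\|e_0\|_\star\Big(2+9\Gamma\|e_0\|_\star\sum_{j\ge0}(j+1)^2q^{j-1}\Big)\le3(t+1)\|e_0\|_\star,
\]
which proves \eqref{eq:ind}. Lemma~\ref{lem:local}(i) now gives $f(\hat\sigma_t)-f^\star\le9c_1^2\Gamma^{-1}(t+1)^2q^{2t}$, and $9c_1^2\Gamma^{-1}\le1$.
\end{proof}

\subsection{Query Complexity}

Let $T_\alpha(\varepsilon,\lambda)$ be the least number of queries with which a deterministic first-order method achieves error at most $\varepsilon$ on every state in $\cS(\lambda)$. The output may be required to be a number or a state; the following holds in both cases.

\begin{corollary}\label{cor:main}
Let $\alpha\in(1/2,\infty)\setminus\{1\}$. For $\varepsilon$ sufficiently small in terms of $\alpha$, and for $0<\lambda\le\log^{-3}(1/\varepsilon)$,
\[
\left|T_\alpha(\varepsilon,\lambda)-\frac{\log(1/\varepsilon)}{2\log(1/q)}\right|\le C\log\frac1\lambda .
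\]
In particular, the leading constant is exact whenever also $\log(1/\lambda)=o(\log(1/\varepsilon))$.
\end{corollary}

\begin{proof}
Let $\ell:=\log(1/\varepsilon)$, so that $3\log\ell\le\log(1/\lambda)$. For the upper bound, apply Theorem~\ref{thm:upper} with $t=\lceil(\ell+3\log\ell)/(2\log(1/q))\rceil$. One more query gives the value $f(\hat\sigma_t)$. For the lower bound, apply Theorem~\ref{thm:lower} with $T=\lfloor(\ell-2\log\ell)/(2\log(1/q))\rfloor$. For small $\varepsilon$, we have $\Delta_T>2\varepsilon$ and $c/T^2\ge\ell^{-3}\ge\lambda$.
\end{proof}

\section{Concluding Remarks}

For $\alpha>1/2$ and states with well-conditioned marginals, the asymptotic guarantee of \cite{YCL21} can be replaced by the linear rate $q^2$ if one changes the method. No deterministic first-order method has a better worst-case rate. The number $q$ is unchanged when $\alpha$ is replaced by $\beta$. This agrees with the duality of conditional sandwiched entropies at orders satisfying $1/\alpha+1/\beta=2$ \cite{Tom16}.

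Several questions remain open. Our lower bound counts oracle calls and uses determinism. It says nothing about randomized methods or about algorithms that read $\rho_{AB}$ directly. We do not know whether the rate $q^2$ is attainable when the marginals have eigenvalues as small as the target accuracy; in that regime we have only the slower bound of Lemma~\ref{lem:warm}. At order $1/2$, we do not claim that the exponent $3$ is sharp. Finally, we have not treated the two Augustin quantities of \cite{YCL21}.

\appendix

\section{Proof of Lemma~\ref{lem:warm}}\label{app:warm}

Write $\sigma=\sigma_k$, $\sigma_+=\sigma_{k+1}$, $X=\sigma^s$, $G=G(X)$, and $\Delta=f(\sigma)-f^\star$.

\paragraph{The case $\alpha>1$.}
Here $1/\alpha<\beta<1$. Let $\varphi(z):=\log\Tr[\omega^z\sigma^{1-z}]$. We have $G=\sigma^{-s/2}\omega\sigma^{-s/2}$, so \eqref{eq:cert}, (F2), and (F3) give
\[
\Delta\le\frac{\log\Tr G^\beta}{\beta-1}\le\frac{-\varphi(\beta)}{1-\beta}.
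\]
In the notation of Lemma~\ref{lem:major}, $\sigma_+=R/\Tr R$ and $\log\Tr R=\varphi(1/\alpha)$. That lemma with $X'=\sigma_+^s$ gives $Q(\sigma_+^s)\le Q(X)(\Tr R)^\alpha$. By (F7), $\varphi(1/\alpha)\le\varphi(\beta)/(\alpha\beta)$. Therefore
\[
f(\sigma)-f(\sigma_+)\ge\frac{-\alpha\varphi(1/\alpha)}{\alpha-1}\ge\frac{-\varphi(\beta)}{(\alpha-1)\beta}\ge\frac{(1-\beta)\Delta}{(\alpha-1)\beta}=\frac\Delta\alpha .
\]
The error thus contracts by the factor $1-1/\alpha=|s|$. Finally, $X_\star\ge I$ and $Q$ is monotone, so $f(I/d_B)=\log d_B+\log Q(I)/(\alpha-1)\le\log d_B+f^\star$.

\paragraph{The case $\alpha<1$.}
Here $0<s<1$. We follow the pattern of \cite{LCL21,Zha22}, which combines (F4) with a tangent inequality for $\log G$. Let
\[
Y:=\Phi(X),\qquad\xi:=\frac{Y^\alpha}{Q(X)},\qquad H:=\frac{Y^{\alpha-1}}{Q(X)}=Q(X)^{-1/\alpha}\xi^{-s},
\]
so that $G=\Phi^*(H)$. Stars denote the same objects at $X_\star$; in particular, $G_\star=\sigma_\star^{1-s}$. The map
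\[
\Theta(Z):=G_\star^{-1/2}\,\Phi^*\big(H_\star^{1/2}ZH_\star^{1/2}\big)\,G_\star^{-1/2}
\]
is unital and completely positive, and $\Tr[\sigma_\star\Theta(Z)]=\Tr[\xi_\star Z]$. Take
\[
Z:=H_\star^{-1/2}HH_\star^{-1/2}=e^{s\Delta}\,\xi_\star^{s/2}\xi^{-s}\xi_\star^{s/2}.
\]
Then $\Theta(Z)^{-1}=\sigma_\star^{(1-s)/2}G^{-1}\sigma_\star^{(1-s)/2}$. Let $D(\cdot\|\cdot)$ be the quantum relative entropy. Applying (F6), (F5), and (F6) again, we obtain
\begin{align*}
\Tr\big[\sigma_\star(\log G-(1-s)\log\sigma_\star)\big]
&\ge\Tr[\sigma_\star\log\Theta(Z)]\ge\Tr[\xi_\star\log Z]\\
&\ge s\Delta+sD(\xi_\star\|\xi)\ge s\Delta .
\end{align*}
By (F4), the normalizing constant in \eqref{eq:warm} is at most $\Tr[XG]=1$. Hence
\[
0\le D(\sigma_\star\|\sigma_+)\le\Tr\big[\sigma_\star(\log\sigma_\star-s\log\sigma-\log G)\big]\le sD(\sigma_\star\|\sigma)-s\Delta .
\]
It follows that $f(\sigma_k)-f^\star\le D(\sigma_\star\|\sigma_k)\le s^kD(\sigma_\star\|I/d_B)\le s^k\log d_B$. \qed

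\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Call a quantity \emph{moderate} if it is at most $\lambda^{-C}$. Since $\lambda\le1/2$, constants and the dimensions $d_A,d_B$ are moderate.

\paragraph{Step 1: $\|\sigma_\star^{-1}\|$ is moderate.}
In this step only, $W$ is not rescaled. We have $\lambda I\le\tau_A^s\le\lambda^{-1}I$. Hence $\Tr_AW\ge\lambda^2I$ and $\Tr W\le\lambda^{-1}$. If $\alpha>1$, optimality gives
\[
Q(X_\star)^{1/\alpha}\le Q\big((I/d_B)^s\big)^{1/\alpha}\le d_B\Tr W .
\]
If $\alpha<1$, then $X_\star\le I$ gives $Q(X_\star)^{1/\alpha}\le(\Tr W^\alpha)^{1/\alpha}\le d_Ad_B\Tr W$. In both cases $Q(X_\star)^{1/\alpha}\le\lambda^{-3}$.

Let $Z:=Q(X_\star)^{-1/\alpha}(I\otimes X_\star^{1/2})W(I\otimes X_\star^{1/2})$. Then $\Tr Z^\alpha=1$ and
\[
\Tr_AZ^\alpha=X_\star^{1/2}G(X_\star)X_\star^{1/2}=\sigma_\star .
\]
Let $v$ be a unit eigenvector of $\sigma_\star$ with eigenvalue $\mu$, and let $\Pi:=I\otimes vv^\dagger$. Then
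\[
\mu=\Tr[\Pi Z^\alpha],\qquad\Tr[\Pi Z]\ge\mu^s\lambda^5 .
\]
If $\alpha<1$, then $Z\le I$ implies $Z^\alpha\ge Z$, so $\mu\ge\lambda^{5\beta}$. If $\alpha>1$, Jensen's inequality gives $\mu\ge d_A^{1-\alpha}(\mu^s\lambda^5)^\alpha$, so $\mu\ge\lambda^6$.

Consequently, $X_\star$, $\sigma_\star^{1-s}$, and their inverses have moderate norms. By the mean value theorem, each coefficient in $b_p(X_\star;\cdot)$ equals $x^{p-2}$ for some $x$ between two eigenvalues of $X_\star$. Thus $\|\cdot\|_\star$ and the Frobenius norm agree up to moderate factors.

\paragraph{Step 2: derivatives of $Q$.}
The matrix $\Phi(X)$ may be badly conditioned, so we estimate the derivatives by analytic continuation, a device also used in \cite{HSF25}. Let $X>0$ and $-X\le H\le X$. Put $Y:=\Phi(X)$ and $J:=Y^{-1/2}\Phi(H)Y^{-1/2}$, so that $\|J\|\le1$. For complex $z$ with $|z|<1$, the matrix $Y+z\Phi(H)$ has positive definite Hermitian part. Hence $z\mapsto\Tr(Y+z\Phi(H))^\alpha$ is holomorphic on the unit disc.

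This matrix is similar to $(I+zJ)Y$, whose singular values are at most twice the corresponding eigenvalues of $Y$. Weyl's majorant theorem \cite{Bha97} states that the sum of the $\alpha$th powers of the moduli of the eigenvalues is at most the same sum for the singular values. So the holomorphic function is bounded by $2^\alpha Q(X)$, and Cauchy's estimate gives
\[
\big|\D^kQ(X)[H,\dots,H]\big|\le k!\,2^\alpha Q(X).
\]

Now rescale $W$ so that $Q(X_\star)=1$. If $X_\star/2\le X\le2X_\star$, then $2^{-\alpha}\le Q(X)\le2^\alpha$. By Step~1 and polarization, the first three derivatives of $Q$ are moderate on this set.

\paragraph{Step 3: proof of (i).}
We have $N(X_\star)=\sigma_\star^{1-s}$. By Steps~1 and~2, on a ball of radius $\lambda^C$ around $X_\star$, the matrices $X$ and $N(X)$ and their inverses have moderate norms. By Cauchy's integral formula, any fixed real power has moderate first and second derivatives at such matrices. The chain rule shows that $F$ and
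\[
X\mapsto f(X^p/\Tr X^p)=\frac{\log Q(X)}{\alpha-1}+\log\Tr X^p
\]
have moderate second derivatives on the ball. The latter function is minimized at $X_\star$. Taylor's theorem gives (i).

\paragraph{Step 4: proof of (ii).}
Let $\varphi(z):=\log\Tr[\sigma_\star^z\sigma^{1-z}]$ and $a:=1-s\in(0,2)\setminus\{1\}$. Inequality \eqref{eq:cert} at $\sigma_\star$ gives $f(\sigma)-f^\star\ge\varphi(a)/(a-1)$. By (F7), the right side is at least $-2\varphi(1/2)$ if $a\ge1/2$, and at least $-2a\varphi(1/2)$ if $a<1/2$. Moreover,
\[
-2\varphi(1/2)\ge2\big(1-\Tr[\sigma_\star^{1/2}\sigma^{1/2}]\big)=\big\|\sigma^{1/2}-\sigma_\star^{1/2}\big\|_2^2 .
\]
Hence $\|\sigma^{1/2}-\sigma_\star^{1/2}\|_2^2\le C(f(\sigma)-f^\star)$. On a ball of radius $\lambda^C$ around $\sigma_\star^{1/2}$, the power $2s$ has a moderate Lipschitz constant. This gives (ii), after enlarging the constant in $\Gamma$ if necessary. \qed

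\end{document}
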